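# Lower Bounds for the Policies of Deterministic Trajectory Following Dynamic Programming Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory Following Dynamic Programming (TFDP) algorithms with problem-child or explorative node selection find a good first-stage decision in a number of iterations polynomial in the horizon $T$, for a fixed state dimension $n$. We show that this guarantee does not extend to the policy defined by their lower approximations. We consider convex Lipschitz problems, exact Benders cuts, and any deterministic node selection that examines a bounded number of states per stage and iteration. For such a selection, no bound independent of the noise supports exists, already for $T=4$ and $n=1$. With strongly convex losses, an $\varepsilon$-optimal policy can require $\Omega(\varepsilon^{-n2^{T-4}})$ iterations, and problem-child selection with convex upper approximations attains $O(\varepsilon^{-(n+1)2^{T-4}})$ for fixed $T\ge4$. The number of iterations remains exponential in $T$ on smooth, strongly convex problems with a scalar state and binary noises, where random sampling is known to be polynomial.

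**Keywords:** Multistage stochastic programming, SDDP, node selection, lower bounds.

**Mathematics Subject Classification:** 90C15, 90C25, 90C39, 90C60.

## 1. Introduction

Stochastic Dual Dynamic Programming (SDDP) [13] and its variants approximate cost-to-go functions by cuts computed along simulated trajectories. Forcier and Leclère [7] gathered these methods under the name of Trajectory Following Dynamic Programming (TFDP). One of their ingredients is the *node selection*, which decides the noise value followed at each stage. It can be random, as in SDDP, or deterministic, as in the problem-child [3] and explorative [8] methods.

The complexity bounds of [7] concern the optimal value and the first decision. In applications, the cuts are also used to take all later decisions. Remark 4.3 of [7] asks whether the analysis extends to this policy, and expects that it does for bounded noises under Lipschitz assumptions. Leclère [9] recently gave a positive answer for random node selection. We show that the answer is negative for a broad class of deterministic selections, and we determine how much strong convexity and smoothness can restore.

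### 1.1. Problem setting

Let $(\boldsymbol\xi_t)_{t\in[T]}$ be independent noises, with $\boldsymbol\xi_1$ deterministic, and let $X_0=\{x_0\}$. At stage $t$, from a state $x\in X_{t-1}$, we observe $\xi$, choose $y\in\mathcal X_t(x,\xi)\subset X_t$ and pay $\ell_t(x,y,\xi)$. The loss may depend on the incoming state, a dependence left out of [7] only to lighten the notation. The Bellman operators and expected cost-to-go functions are

$$\mathcal B_{t-1}(W)(x)=\mathbb E\Big[\min_{y\in\mathcal X_t(x,\boldsymbol\xi_t)}\ell_t(x,y,\boldsymbol\xi_t)+W(y)\Big],\qquad V_T\equiv0,\qquad V_{t-1}=\mathcal B_{t-1}(V_t).\tag{1}$$

The optimal value is $v=V_0(x_0)$. The following assumption holds throughout.

**Assumption 1.** (Convex Lipschitz problem) *For all $t\in[T]$:*

(i) *$X_t\subset\mathbb R^{n_t}$ is convex and compact, with $n_t\le n$ and diameter at most $D$;*

(ii) *$\mathcal X_t$ is Borel, and $\mathcal X_t(\cdot,\xi)$ has nonempty values and a closed convex graph;*

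(iii) *$\ell_t$ is Borel, nonnegative and bounded, and is convex and continuous in $(x,y)$;*

(iv) *$V_t$ is $L$-Lipschitz on $X_t$.*

Some results use one or both of the next assumptions. The lower approximations $\underline V_t^k$ are defined in Section 2.

**Assumption SC.** (Strong convexity) *Each $\ell_t(x,\cdot,\xi)$ is $\mu$-strongly convex on $\mathcal X_t(x,\xi)$.*

**Assumption SM.** (Smoothness) *Each $V_t$ extends to a convex function on $\mathbb R^{n_t}$ that has an $M$-Lipschitz gradient and lies above every $\underline V_t^k$ on $\mathbb R^{n_t}$.*

When both hold, we write $\kappa=M/\mu$.

### 1.2. Review of known complexity results

Lan [8] and Zhang and Sun [15] obtained the first iteration bounds, for finitely supported noises. Forcier and Leclère [7] removed the assumption on the supports. With exact computations, their deterministic selections find an $\varepsilon$-optimal first decision in $O(T^{n+1}\varepsilon^{-n})$ iterations, whereas their bound for random selection is exponential in $T$. The lower bounds of [15] concern the gap at the root. They are polynomial in $T$, with exponent $n$ for nonconvex problems and $n/2-1$ for convex ones.

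For random selection, Leclère [9, Theorem 3.7] bounds the expected number of iterations whose policy is not $\varepsilon$-optimal by

$$O\big(T^{n+2}\varepsilon^{-(n+1)}\big).\tag{2}$$

The constant depends only on $n$, $L$, $D$ and the range of the losses. We know of no lower bound separating deterministic from random node selection for this criterion.

It is known that an accurate lower bound can come with a poor policy when training and simulation break ties differently; see [7, §2.1] and [5, §2.7]. In real-time dynamic programming, the lack of guarantees for the greedy policy motivated the use of upper bounds [11]. Our examples use one forward operator throughout, and all but the first have unique stage solutions.

Separations between deterministic and randomized dynamic programming go back to [4, 14]. They reflect the cost of integration, whereas all our expectations are computed exactly. Finally, a doubly exponential quantity appears in the dimension-free upper bound of [2] for strongly convex problems without noise, which addresses a different question.

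### 1.3. Contributions and structure of the paper

Let $K_\varepsilon$ be the first iteration after which the policy of the lower approximations is $\varepsilon$-optimal. For exact Benders cuts and $T\ge4$, we prove worst-case lower bounds for every deterministic *local* node selection (Definition 2.1). Such a selection examines a bounded number of states per stage and iteration.

- Under Assumption 1, the policy may never converge. Even with unique stage solutions, $K_\varepsilon$ has no bound independent of the noise supports.
- Under Assumption SC, $K_\varepsilon$ is doubly exponential in $T$. Table 1 gives the exponents, with matching or nearly matching upper bounds.
- Under Assumptions SC and SM, with $n$ and $\kappa\ge2$ fixed, the optimal order is $((1+\kappa)^T/\varepsilon)^{n/2}$, up to a factor polynomial in $T$.
- Under the same two assumptions, with a scalar state, binary noises and a fixed accuracy, $\Omega(2^{T/2})$ iterations can be needed. By (2), random selection needs $O(T^3)$ in expectation.

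| Node selection | Lower bound on $p$ | Upper bound on $p$ |
|---|---|---|
| Best deterministic local selection | $n$ | $n+1$ |
| Problem child, $\overline V_t=V_t$ (not local) | $n$ | $n$ |
| Problem child, inner approximations | $n$ | $n+1$ |
| Problem child, norm cuts | $2n$ | $2n$ |
| Explorative, best mesh | $2n$ | $2n$ |

Table 1: Under Assumption SC, the worst case of $K_\varepsilon$ grows like $\varepsilon^{-p\,2^{T-4}}$ as $\varepsilon\to0$, for fixed $T\ge4$. Initial ties are broken as in Subsection 2.2.

Section 2 describes the algorithms. Section 3 proves the lower bounds for local selections. Section 4 treats the problem-child and explorative selections, and Section 5 discusses the scope of the results. A geometric lemma is proved in the appendix.

### 1.4. Notation

We write $[T]=\{1,\dots,T\}$ and $r_+=\max(r,0)$. Norms are Euclidean and random variables are in bold. The symbols $c_n$ and $C_n$ denote positive constants that depend only on $n$.

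## 2. Trajectory following algorithms and their policies

### 2.1. Algorithm

We use Algorithm 1 of [7] with exact computations and Benders cuts. A *forward operator* is fixed once and for all: $\mathcal F_{t-1}(W)(x,\xi)$ is a measurable selection of the minimizers in (1). As the losses are nonnegative, we start from $\underline V_t^0\equiv0$, and we keep $\underline V_T^k\equiv0$. Iteration $k\ge1$ has two phases.

*Forward phase.* Set $x_0^k=x_0$. For $t=1,\dots,T-1$, the *children* of $x_{t-1}^k$ are the points $\mathcal F_{t-1}(\underline V_t^{k-1})(x_{t-1}^k,\xi)$ with $\xi\in\operatorname{supp}\boldsymbol\xi_t$. The node selection chooses one of them as the trial point $x_t^k$.

*Backward phase.* For $t=T-1,\dots,1$, take an affine function $f_t^k$ supporting $\mathcal B_t(\underline V_{t+1}^k)$ at $x_t^k$, and set $\underline V_t^k=\max(\underline V_t^{k-1},f_t^k)$. The slope is chosen by a fixed rule from the function and the point. As in [7], it is assumed to have norm at most $L$.

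By monotonicity of the Bellman operators,

$$\underline V_t^{k-1}\le\underline V_t^k\le\mathcal B_t(\underline V_{t+1}^k)\le V_t.\tag{3}$$

The policy $\pi^k$ generates the states $\boldsymbol x_t=\mathcal F_{t-1}(\underline V_t^k)(\boldsymbol x_{t-1},\boldsymbol\xi_t)$. We denote its expected cost by $J(\pi^k)$ and set

$$K_\varepsilon=\inf\{k\ge1\mid J(\pi^k)\le v+\varepsilon\}.$$

Some selections use *upper approximations*, with $\overline V_T^k\equiv0$ and $\overline V_t^0\equiv+\infty$ for $t<T$. For $k\ge1$ they are $L$-Lipschitz and satisfy

$$V_t\le\overline V_t^k\le\overline V_t^{k-1},\qquad \overline V_t^k(x_t^k)\le\mathcal B_t(\overline V_{t+1}^k)(x_t^k).$$

There are three standard choices:

- *norm cuts*, $\overline V_t^k=\min_{j\le k}\{\mathcal B_t(\overline V_{t+1}^j)(x_t^j)+L\|\cdot-x_t^j\|\}$;
- *inner approximations*, obtained by also taking the convex envelope;
- the ideal choice $\overline V_t^k=V_t$ for $k\ge1$.

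We call $G_t^k=\overline V_t^k-\underline V_t^k$ the *gap* and $R_t^k=V_t-\underline V_t^k$ the *error*. By [7, Lemma C.1], $G_{T-1}^k(x_{T-1}^k)=0$ and, for $2\le t\le T-1$,

$$G_{t-1}^k(x_{t-1}^k)\le\sup\{G_t^{k-1}(y)\mid y\text{ is a child of }x_{t-1}^k\}.\tag{4}$$

Indeed, each child is optimal in the stage problem for $\underline V_t^{k-1}$ and feasible in the one for $\overline V_t^{k-1}$. The ideal choice shows that the same statements hold for the error.

### 2.2. Problem-child and explorative node selections

The *problem-child* selection chooses a child maximizing $G_t^{k-1}$.

The *explorative* selection with mesh $\delta>0$ chooses a child maximizing $\operatorname{dist}_t^k$, the distance to the stage-$t$ trial points *marked* before iteration $k$. There are two ways to mark $x_t^k$:

- the *gap test* of [7] marks it if $G_t^k(x_t^k)\le2L\delta(T-1-t)$;
- the *distance test* of [8] marks it if $t=T-1$ or $\operatorname{dist}_{t+1}^k(x_{t+1}^k)\le\delta$.

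As in [7], the maxima are assumed to be attained. At the start, all children have score $+\infty$. Whenever this happens, we take a noise value of smallest norm. This convention is used only in Theorem 4.4 and Remark 4.5.

### 2.3. Local node selections

**Definition 2.1.** (Local node selection) To *inspect* a state $x\in X_t$ is to learn the entire stage problem issued from it, namely $\ell_{t+1}(x,\cdot,\cdot)$, $\mathcal X_{t+1}(x,\cdot)$ and $\mathcal F_t(\cdot)(x,\cdot)$.

A *local* node selection is a procedure that knows the horizon, the sets $X_t$, the noise laws, the constants in the assumptions, and all past trial points and cuts. It obtains further information only by inspections, which it may choose adaptively. It has *budget* $m$ if each iteration inspects at most $m$ states per stage, trial points included. It *uses $b$ random bits* if it is deterministic given a seed in $\{0,1\}^b$.

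Deterministic selections correspond to $b=0$. Computation is not restricted, and a single inspection reveals all the children of a state, even when there are infinitely many.

The selections of Subsection 2.2 are local with $m=1$ when they use norm cuts, inner approximations or the distance test. So are quasi-Monte Carlo selections. Larger budgets allow the selection to look several stages ahead.

## 3. Lower bounds for local node selections

We use the fooling-function method of numerical integration [1]: run the algorithm on a reference problem, then change the problem where it has not looked. Here the change must preserve convexity and every cut, while altering the decisions of the policy. We first treat a degenerate example. We then hide a small change of decision, and finally let the later stages amplify it.

### 3.1. A linear example

**Proposition 3.1.** (No convergence) *There is a linear problem with $T=4$, $n=1$ and a uniformly distributed noise that has the following property. For every deterministic local node selection, there is an exact forward operator such that $J(\pi^k)=v+1$ for all $k$.*

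**Proof.** Let $X_t=[-1,1]$. Impose $x_1=0$, $x_2=\xi_2$ and $x_4=0$, with $\boldsymbol\xi_2$ uniform on $[0,1/2]$. The decision $x_3\in[-1,1]$ is free. The only loss is $(2x_3-1)_+$, paid at stage 4, so that $v=0$.

Run the algorithm with the forward operator returning the minimizer closest to $0$. Then $x_3^k=0$ for every $k$, and all cuts vanish. The set $I$ of states inspected at stage 2 is countable.

Modify the operator so that it returns the largest minimizer when $x_2\notin I$. It remains exact and measurable. No inspection detects the modification, so the run is unchanged. Every $\pi^k$ now chooses $x_3=1$ almost surely. □

Thus bounded noise and Lipschitz data do not suffice for the extension considered in [7, Remark 4.3]. This example relies on ties. The following ones have unique stage solutions, so they apply to every exact forward operator.

### 3.2. Hiding a change of decision

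Fix integers $N\ge2$ and $2\le s\le T-2$. Set $q=N^{s-1}$ and $h=1/q$, and fix $\lambda\in[h/24,1]$. The state sets are $X_t=[-1,1]^n$ for $1\le t\le s$ and $X_t=[-1,1]$ for $t>s$. There is no noise after stage $s$.

**Stages $1$ to $s$.** These stages have no loss and no choice. We impose $x_1=0$ and $x_t=(x_{t-1}+\xi_t)/N$, with $\boldsymbol\xi_t$ uniform on $\{0,\dots,N-1\}^n$. Then $\boldsymbol x_s$ is uniform on the grid $\mathcal G=\{0,h,\dots,1-h\}^n$.

**Stage $s+1$.** Let $\psi(x)=(1-4\|x\|^2)_+^3$. This function is $C^2$ and satisfies $\|\nabla\psi\|\le12$. For $w=4\|x\|^2\le1$, its Hessian has radial eigenvalue $-24(1-w)^2+96w(1-w)$ and tangential eigenvalue $-24(1-w)^2$. Hence $\|\nabla^2\psi\|\le24$. For $S\subset\mathcal G$, define

$$\phi_S(x)=\frac h{24}\sum_{c\in S}\psi\Big(\frac{x-c}h\Big).$$

The terms are nonzero on disjoint open balls of radius $h/2$. Therefore

$$0\le\phi_S\le h/24,\qquad\|\nabla\phi_S\|\le1/2,\qquad\|\nabla^2\phi_S\|\le1/h.\tag{5}$$

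Let $H(r)=\max_{|p|\le h}(pr-p^2/2)$ be the Huber function, which equals $r^2/2$ on $[-h,h]$. We take $\mathcal X_{s+1}=[-1,1]$ and

$$\ell_{s+1}(x,y)=\tfrac12\|x\|^2+H\big(\lambda y-\phi_S(x)\big)+\tfrac12\big(|\lambda y|-h/2\big)_+^2.\tag{6}$$

This loss has four properties.

(a) It is jointly convex. Indeed, by (5), $\frac12\|x\|^2-p\,\phi_S(x)$ is convex for every $|p|\le h$. The first two terms of (6) thus form a maximum of convex functions.

(b) It is $\lambda^2$-strongly convex in $y$. It is $C^1$ in $y$, and the curvature comes from the second term when $|\lambda y|\le h/2$ and from the third otherwise.

(c) Its minimum over $y$ is $\frac12\|x\|^2$, whatever $S$. The minimizer is $y=\phi_S(x)/\lambda$.

(d) It is $(\sqrt n+1)$-Lipschitz in $x$. The same then holds for $V_t$, $t\le s$.

**Stages $s+2$ to $T$.** We take $\mathcal X_t=[-1,1]$ for $t<T$ and $\mathcal X_T=\{0\}$. A *tail* is a family of nonnegative continuous convex losses $\ell_t(x,y)$ for these stages such that:

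- $\ell_t(0,0)=0$;
- $\ell_t$ is strictly convex in $y$ for $t<T$;
- $x\mapsto\min_{y\in\mathcal X_t}\ell_t(x,y)$ is differentiable at $0$.

Let $\Phi(y)$ be the total loss in the tail when we start from $x_{s+1}=y$ and minimize each stage loss in turn. We denote the whole problem by $\mathsf P_S$.

**Lemma 3.2.** (Hidden decisions) *Fix a tail and a local node selection with budget $m$ that uses $b$ random bits. There is $S\subset\mathcal G$ such that, on $\mathsf P_S$, for every seed and every $1\le k\le q^n/(2^{b+1}m)$,*

$$J(\pi^k)-v\ \ge\ \frac12\Big[\Phi\Big(\frac h{24\lambda}\Big)-\frac12\Big(\frac h{24}\Big)^2\Big].\tag{7}$$

**Proof.** Consider a run on any $\mathsf P_S$, for as long as $\phi_S$ vanishes at its stage-$s$ trial points. We claim that all trial points and all cuts at the stages $t>s$ are zero.

Indeed, if the approximations at these stages are zero, then (c) and the definition of a tail give zero trial points. In the backward phase, each $\mathcal B_t(0)$ with $t>s$ is nonnegative, vanishes at $0$ and is differentiable there. Its cut is therefore zero, and the claim follows by induction.

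By (c), the function cut at stage $s$ is then $\mathcal B_s(0)=\frac12\|\cdot\|^2$. Consequently, given the trial points, no cut at any stage depends on $S$.

Now run $K=\lfloor q^n/(2^{b+1}m)\rfloor$ iterations on $\mathsf P_\emptyset$, once for each seed. Altogether, at most $2^bmK\le q^n/2$ states are inspected at stage $s$. Let $S$ consist of the grid points whose open ball of radius $h/2$ contains none of them. Then $|S|\ge q^n/2$.

Every inspection made in these runs has the same outcome on $\mathsf P_S$ as on $\mathsf P_\emptyset$. By induction on the steps of the algorithm, the runs on the two problems coincide during $K$ iterations. In particular, $\underline V_t^k\equiv0$ for $t>s$ and $k\le K$.

From a state $c\in S$, the policy $\pi^k$ therefore moves to $h/(24\lambda)$ and pays $\frac12\|c\|^2+\Phi(h/(24\lambda))$ in total. Moving to $0$ and staying there would cost $\frac12\|c\|^2+\frac12(h/24)^2$. The excess cost from any other state is nonnegative, and $\mathbb P[\boldsymbol x_s\in S]\ge1/2$. This gives (7). □

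### 3.3. Amplifying the change

We use two tails, both $1$-strongly convex in the decision. Let $a=T-2-s$ be the number of decisions in the tail.

**The quadratic tail.** For $\kappa\ge2$ and $\rho=\sqrt{1+\kappa}$, let

$$\ell_t(x,y)=\tfrac12(y-\rho x)^2\quad(t<T),\qquad\ell_T(x,0)=\tfrac\kappa2x^2.$$

Minimizing the stage loss multiplies the state by $\rho$, so

$$\Phi(y)=\tfrac\kappa2\rho^{2a}y^2\qquad\text{whenever }\rho^a|y|\le1.\tag{8}$$

On the other hand, $\frac12(y-\rho x)^2+\frac\kappa2y^2$ has minimum $\frac\kappa2x^2$, attained at $y=x/\rho$. Hence $V_t(x)=\frac\kappa2x^2$ for $s<t<T$.

When $\lambda=1$, Assumption SM holds with $M=\kappa$. To see this, note that

$$V_s(x)=\tfrac12\|x\|^2+\frac{\kappa}{2(1+\kappa)}\phi_S(x)^2.$$

By (5), the Hessian of this function lies between $0$ and $2I$ on $\mathbb R^n$. The earlier $V_t$ are averages of its compositions with affine contractions, so they obey the same bounds. Finally, by backward induction, each cut supports at an interior point a convex function lying below $V_t$ on the whole space.

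**The hinge tail.** Given $z_{s+1}\in(0,1/4]$, define $z_t=\sqrt{z_{t-1}}/2$ and

$$\ell_t(x,y)=\tfrac12y^2+\big(x-z_ty-z_{t-1}/2\big)_+.\tag{9}$$

These losses are $1$-Lipschitz in $x$, and their minimum over $y$ vanishes near $x=0$. The sequence $(z_t)$ is nondecreasing and bounded by $1/4$.

At $(x,y)=(z_{t-1},z_t)$, the argument of the hinge is $z_{t-1}/4>0$ and the derivative in $y$ is zero. So, for $t<T$, minimizing the stage loss sends $z_{t-1}$ to $z_t$. Keeping only the last loss, we obtain

$$\Phi(z_{s+1})\ge z_{T-1}/2,\qquad4z_{T-1}=(4z_{s+1})^{2^{-a}}.\tag{10}$$

**Theorem 3.3.** (Lower bounds) *Let $T\ge4$ and $n\ge1$. Consider a local node selection with budget $m$ that uses $b$ random bits, and set $B=2^{b+1}m$. In each case below, there is a problem with finitely supported noises, unique stage solutions and $D=2\sqrt n$ on which the stated bound holds for every seed.*

(i) *For any $N\ge2$, with $L=\sqrt n+1$ and at most $N^n$ values per noise,*
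$$B\,K_{1/10}>N^{n(T-3)}.$$

(ii) *For any $0<\varepsilon\le1/400$, with $L=\sqrt n+1$ and Assumption SC for $\mu=1$,*
$$B\,K_\varepsilon>(400\,\varepsilon)^{-n2^{T-4}}.$$

(iii) *For any $\kappa\ge2$ and $0<\varepsilon\le10^{-5}$, with $L=\sqrt n+\kappa$ and Assumptions SC and SM for $\mu=1$, $M=\kappa$,*
$$B\,K_\varepsilon>\Big(\frac{\kappa(1+\kappa)^{T-4}}{144^2\,\varepsilon}\Big)^{n/2}.$$

(iv) *For $n=1$ and $T\ge5$, with at most two values per noise, $L=4$, losses in $[0,5]$, and Assumptions SC and SM for $\mu=1$, $M=3$,*
$$B\,K_{1/2000}>2^{T/2-2}.$$

**Proof.** By Lemma 3.2, $BK_\varepsilon>q^n$ whenever the right-hand side of (7) exceeds $\varepsilon$.

(i) Take $s=T-2$, $\lambda=h/12$ and the quadratic tail with $\kappa=2$. Then $a=0$ and $q=N^{T-3}$. The right-hand side of (7) equals $\frac12[\frac14-\frac12(h/24)^2]$, which exceeds $\frac1{10}$.

(ii) Let $Q=(33\varepsilon)^{-2^{T-4}}$, so that $Q>12$. Take $s=2$, $\lambda=1$, $q=N=\lfloor Q/6\rfloor$, and the hinge tail with $z_3=h/24$. Since $4z_3\ge1/Q$, (10) gives $4z_{T-1}\ge33\varepsilon$. As $h/24\le z_{T-1}\le1/4$, the right-hand side of (7) is at least $z_{T-1}/8>\varepsilon$. Finally, $q\ge Q/12\ge(400\varepsilon)^{-2^{T-4}}$.

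In the last two cases we take $\lambda=1$ and the quadratic tail, and we set $d=\rho^ah/24$. If $d\le1$, then by (8) the right-hand side of (7) is at least $(\kappa-1)d^2/4\ge\kappa d^2/8$.

(iii) Take $s=2$, $Q=\rho^{T-4}\sqrt{\kappa/\varepsilon}$ and $q=N=\lfloor Q/72\rfloor$. Then $q\ge\max(2,Q/144)$ and $3\sqrt{\varepsilon/\kappa}\le d\le6\sqrt{\varepsilon/\kappa}\le1$. Hence $\kappa d^2/8>\varepsilon$.

(iv) Take $N=2$, $\kappa=3$ and $s-1=\lfloor(T-3)/2\rfloor$. Then $\rho=2$ and $a\in\{s-1,s\}$, so $d\in\{1/24,1/12\}$. Hence $\kappa d^2/8\ge1/1536$, while $q=2^{s-1}\ge2^{T/2-2}$. □

Letting $N$ grow in (i) rules out any bound independent of the supports. Case (iv), together with (2), separates deterministic local selection from random selection exponentially in $T$.

**Remark 3.4.** (Amount of randomness) Fix $n$ and $\varepsilon\le1/800$. Suppose that a local selection has a budget polynomial in $T$, and that on every problem with the constants of (ii) it has a positive probability of finding an $\varepsilon$-optimal policy in polynomially many iterations. Then (ii) shows that a seed length valid for all these problems must be at least $n2^{T-4}-O(\log T)$.

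## 4. Complexity of the problem-child and explorative policies

We now show that Theorem 3.3 (ii) and (iii) are close to optimal. The deterministic selections control the errors at the first two stages, and strong convexity limits how quickly these errors can grow afterwards.

### 4.1. Propagation of the error along the policy

Let $e_t^k=\mathbb E[R_t^k(\boldsymbol x_t)]$, where $(\boldsymbol x_t)$ is the trajectory of $\pi^k$.

The error $R_t^k$ is $2L$-Lipschitz. Under Assumption SM, we also have that

$$\sqrt{R_t^k}\ \text{ is }\sqrt{M/2}\text{-Lipschitz}.\tag{11}$$

Indeed, $R_t^k$ is a finite minimum of nonnegative functions $u$ with $M$-Lipschitz gradient on the whole space. Each of them satisfies $\|\nabla u\|^2\le2Mu$.

**Lemma 4.1.** *We have $J(\pi^k)-v\le\sum_{t=1}^{T-1}e_t^k$. Under Assumption SC, with $A=8L^2/\mu$ and $2\le t\le T-1$:*

(i) *if $e_{t-1}^k\le A/4$, then $e_t^k\le\sqrt{Ae_{t-1}^k}$;*

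(ii) *if Assumption SM also holds, then $e_t^k\le(1+\kappa)e_{t-1}^k$.*

**Proof.** We drop the index $k$. The definition of the policy gives

$$\mathbb E\big[\ell_t(\boldsymbol x_{t-1},\boldsymbol x_t,\boldsymbol\xi_t)+V_t(\boldsymbol x_t)\big]=\mathbb E\big[\mathcal B_{t-1}(\underline V_t)(\boldsymbol x_{t-1})\big]+e_t\le\mathbb E\big[V_{t-1}(\boldsymbol x_{t-1})\big]+e_t.$$

Summing over $t$, with $e_T=0$, proves the first assertion.

Let $\boldsymbol y$ be the decision that is optimal for the true function $V_t$, given $(\boldsymbol x_{t-1},\boldsymbol\xi_t)$. Set $\alpha=\mathbb E[R_t(\boldsymbol y)]$ and $\beta=(\mathbb E\|\boldsymbol y-\boldsymbol x_t\|^2)^{1/2}$. The point $\boldsymbol x_t$ minimizes the $\mu$-strongly convex function $\ell_t+\underline V_t$ over a convex set containing $\boldsymbol y$. Therefore

$$(\ell_t+V_t)(\boldsymbol y)-(\ell_t+\underline V_t)(\boldsymbol x_t)\ge R_t(\boldsymbol y)+\tfrac\mu2\|\boldsymbol y-\boldsymbol x_t\|^2.$$

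Taking expectations and using (3), we get

$$\alpha+\tfrac\mu2\beta^2\le\mathbb E\big[(V_{t-1}-\mathcal B_{t-1}(\underline V_t))(\boldsymbol x_{t-1})\big]\le e_{t-1}.\tag{12}$$

(i) We have $e_t\le\alpha+2L\beta\le e_{t-1}-\frac\mu2\beta^2+2L\beta$. The last expression increases with $\beta$ on $[0,2L/\mu]$. By (12), $\beta\le\sqrt{2e_{t-1}/\mu}\le2L/\mu$. Hence $e_t\le2L\sqrt{2e_{t-1}/\mu}=\sqrt{Ae_{t-1}}$.

(ii) By (11) and Minkowski's inequality, $\sqrt{e_t}\le\sqrt\alpha+\sqrt{M/2}\,\beta$. The Cauchy–Schwarz inequality gives $e_t\le(1+\kappa)(\alpha+\frac\mu2\beta^2)$, and (12) concludes. □

### 4.2. Upper bounds

Parts (i) and (ii) of the next lemma follow the saturation argument of [7, 8, 15]. Part (iii) uses the sum of a point and a slope as a coordinate, an idea due to Minty [12] that also underlies Dudley's approximation of convex bodies [6].

**Lemma 4.2.** *Let $T\ge3$ and $g>0$. In each case below, some $k\le\overline K$, $k\ge1$, satisfies $e_1^k\le g$ and $e_2^k\le g$.*

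(i) *Let $\delta=g/(2LT)$. For the problem-child selection, or the explorative selection with mesh $\delta$, one can take $\overline K=T(1+2D/\delta)^n$.*

(ii) *Under Assumption SM, let $\delta=\sqrt{2g/M}/T$. For the explorative selection with mesh $\delta$ and the distance test, one can take $\overline K=T(1+2D/\delta)^n$.*

(iii) *Let $g\le LD$. For the problem-child selection with convex upper approximations, one can take $\overline K=C_nT(8^TLD/g)^{(n+1)/2}$. For the ideal choice $\overline V_t^k=V_t$, the exponent can be lowered to $n/2$.*

**Proof.** (i) and (ii). For the problem-child selection, mark points by the gap test, for the analysis only. Let $\Delta_t^k$ denote the gap when the gap test is used, and the error when the distance test is used. Set $\varepsilon_t=2L\delta(T-1-t)$ in case (i), and $\varepsilon_t=\frac M2\delta^2(T-1-t)^2$ in case (ii).

We show by induction on $k$ that every marked point satisfies $\Delta_t^k(x_t^k)\le\varepsilon_t$. The point $x_{T-1}^k$ is always marked, with $\Delta_{T-1}^k(x_{T-1}^k)=0$.

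By the induction hypothesis, $\Delta_t^{k-1}\le\varepsilon_{t-1}$ within distance $\delta$ of a previously marked point. This uses the Lipschitz property in case (i) and (11) in case (ii). Suppose that $\operatorname{dist}_t^k(x_t^k)\le\delta$. Since $x_t^k$ maximizes either the distance or the gap,

$$\Delta_t^{k-1}(y)\le\varepsilon_{t-1}\quad\text{for every child }y\text{ of }x_{t-1}^k.\tag{13}$$

If $t\ge2$, then (4) gives $\Delta_{t-1}^k(x_{t-1}^k)\le\varepsilon_{t-1}$, and $x_{t-1}^k$ is marked. The distance test marks no other point, and the gap test enforces the bound by definition. This completes the induction.

Consider an iteration in which $\operatorname{dist}_t^k(x_t^k)>\delta$ for some $t$, and take the largest such $t$. Then $x_t^k$ is marked and lies farther than $\delta$ from all earlier marked points. By comparison of volumes, this happens at most $(1+2D/\delta)^n$ times per stage. In any other iteration, $k\ge2$, and (13) for $t=1,2$ gives $e_1^{k-1},e_2^{k-1}\le\varepsilon_0\le g$.

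(iii) Set $\varepsilon_t=8^{-t}g$. If $G_t^{k-1}(x_t^k)\le\varepsilon_t$ for all $t$, then $e_1^{k-1},e_2^{k-1}\le g$, because $x_2^k$ is the child with the largest gap.

Assign every other iteration $k\ge2$ to the largest $t$ at which this inequality fails. Fix such a stage $t$, and drop it from the notation, except in $\varepsilon_t$. By (4), each iteration assigned to $t$ satisfies

$$\overline V^k(x^k)-f^k(x^k)\le\varepsilon_t/8.\tag{14}$$

Moreover, at least one of $V-\underline V^{k-1}$ and $\overline V^{k-1}-V$ exceeds $\varepsilon_t/2$ at $x^k$. We count the two cases separately.

Let $j<k$ both belong to the first case, and let $p^j,p^k$ be the slopes of their cuts. By (14),

$$(f^k-f^j)(x^k)>3\varepsilon_t/8,\qquad(f^j-f^k)(x^j)\ge-\varepsilon_t/8.$$

Adding gives $\langle p^k-p^j,x^k-x^j\rangle>\varepsilon_t/4$. Since $\|u+w\|^2\ge4\langle u,w\rangle$, the points $x^k/D+p^k/L$ are separated by $\sqrt{\varepsilon_t/(LD)}$. They lie in a ball of radius $2$, so there are at most $C_n(LD/\varepsilon_t)^{n/2}$ of them.

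In the second case, take an affine function supporting $\overline V^{k-1}$ at $x^k$, with slope of norm at most $L$. Lower it to obtain a function $a_k$ with $a_k(x^k)=V(x^k)$. For every earlier $j$ in this case, (14) gives

$$a_k(x^j)\le\overline V^{k-1}(x^j)-\varepsilon_t/2\le V(x^j)-\varepsilon_t/4.$$

Lemma A.1, applied to these iterations in reverse order, bounds their number by $C_n(LD/\varepsilon_t)^{(n+1)/2}$. This case never occurs for the ideal choice. Summing over $t$ concludes. □

**Theorem 4.3.** (Policy guarantees) *Let $T\ge3$ and let Assumption SC hold.*

(i) *For $0<\varepsilon\le6L^2/\mu$, set*
$$g=\frac{8L^2}\mu\Big(\frac{\mu\varepsilon}{24L^2}\Big)^{2^{T-3}}.$$
*Then $K_\varepsilon\le\overline K$ in cases* (i) *and* (iii) *of Lemma* 4.2. *In particular, the upper bounds of Table* 1 *hold.*

(ii) *If Assumption SM also holds, then for any $\varepsilon>0$ the explorative selection with the distance test and a suitable mesh satisfies*
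$$K_\varepsilon\le T\Big(1+D\sqrt{2MT^3(1+\kappa)^{T-3}/\varepsilon}\Big)^n.$$

**Proof.** (i) Let $\theta=\varepsilon/(3A)\le1/4$, so that $g=A\theta^{2^{T-3}}$. Take $k$ from Lemma 4.2. By Lemma 4.1 (i) and induction, $e_t^k\le A\theta^{2^{T-1-t}}$ for $2\le t\le T-1$. Therefore

$$J(\pi^k)-v\le A\theta+\frac{A\theta}{1-\theta}\le\varepsilon.$$

(ii) Apply Lemma 4.2 (ii) with $g=\varepsilon/(T(1+\kappa)^{T-3})$. By Lemma 4.1 (ii), $e_t^k\le\varepsilon/T$ for all $t$. □

### 4.3. Matching lower bounds

Theorem 3.3 does not cover the ideal upper approximations, and it leaves a factor of two in the exponent for the explorative selection and for norm cuts. One example settles both points. It places a likely scenario so close to a solved one that the selection ignores it.

**Theorem 4.4.** *Let $T\ge4$, $n\ge1$ and $0<\varepsilon\le1/66$. There is a problem with $D=2\sqrt n$ and $L=\sqrt n+1$, satisfying Assumption SC with $\mu=1$, on which the following bounds hold. Ties at $+\infty$ are broken as in Subsection* 2.2, *and all other ties arbitrarily.*

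(i) *For the explorative selection, with any mesh and either test, and for the problem-child selection with norm cuts,*
$$K_\varepsilon>2^{-n}(33\varepsilon)^{-n2^{T-3}}.$$

(ii) *For the problem-child selection with any upper approximations,*
$$K_\varepsilon>(8L)^{-n/2}(33\varepsilon)^{-n2^{T-4}}.$$

**Proof.** Set $z_2=\frac14(33\varepsilon)^{2^{T-3}}\le\frac1{16}$ and $z_t=\sqrt{z_{t-1}}/2$, so that $4z_{T-1}=33\varepsilon$. Let $C=[-1/2,0]^n$ and $\hat x=(z_2,0,\dots,0)$.

Take $X_1=X_2=[-1,1]^n$ and impose $x_1=0$ and $x_2=\xi_2$, at no cost. The noise $\boldsymbol\xi_2$ equals $\hat x$ with probability $1/2$ and is otherwise uniform on $C$. Stages $3$ to $T$ form the hinge tail (9), fed with the first coordinate of $x_2$. We add $\frac12\|x_2\|^2$ to the loss of stage 3.

*The policy is poor until $\hat x$ is selected.* Until then, all trial points and cuts at the stages $t\ge3$ are zero, as in Lemma 3.2. From $\hat x$, the policy follows $z_3,\dots,z_{T-1}$ and pays at least $\frac12z_2^2+\frac12z_{T-1}$. Moving to $0$ and staying there costs $\frac12z_2^2+\frac12z_2$. Since $z_{T-1}\ge z_3\ge2z_2$, we obtain

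$$J(\pi^k)-v\ge z_{T-1}/8>\varepsilon.$$

*The point $\hat x$ is selected late.* The first iteration selects $0$. Let $r>0$ and $2\le k\le(4r)^{-n}$, and suppose that $\hat x$ has not been selected before iteration $k$. The balls of radius $r$ around the earlier stage-2 trial points have total volume less than $2^{-n}$. Hence some $x\in C$ lies farther than $r$ from all these points. We choose $r$ so that $x$ has a strictly larger score than $\hat x$.

For the explorative selection, take $r=2z_2$. The point $0$ is selected until it is marked. After that, $\hat x$ has score at most $z_2$, and $x$ has score larger than $r$.

For the problem-child selection, the first backward phase gives $\overline V_t^1(0)=0$ for $t\ge2$. The gap at $\hat x$ is therefore at most $Lz_2$. Near $C$, both $V_2$ and $\mathcal B_2(0)$ equal $\frac12\|\cdot\|^2$. The stage-2 cuts are thus tangents to this function, the first being zero, and $R_2^{k-1}(x)>r^2/2$. So $r=\sqrt{2Lz_2}$ works for any upper approximations.

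For norm cuts, we use that $V_2$ is $(L/2)$-Lipschitz on $C$. This gives $\overline V_2^{k-1}(x)-V_2(x)>Lr/2$, so $r=2z_2$ works.

In every case $K_\varepsilon>(4r)^{-n}$. Substituting the values of $r$ yields (i) and (ii). □

**Remark 4.5.** (The exponent for the optimal value) In this example, $V_2(\hat x)\ge\frac12z_2^2+\frac38z_2$, while $\underline V_2^k(\hat x)\le\frac12z_2^2$ until $\hat x$ is selected. For the selections in (i), the lower bound on $v$ is therefore off by at least $3z_2/16$ for all $k\le(8z_2)^{-n}$. The exponent $n$ in [7, Theorem 4.2] thus cannot be lowered, even for strongly convex problems and exact Benders cuts.

## 5. Scope of the results

The lower bounds need three features together: a local selection with little randomness, cuts computed only along trajectories, and a policy built from the lower approximations. Removing any one of them restores polynomial guarantees in fixed dimension.

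- Random selection gives (2).
- Cuts computed on a fine grid of every $X_t$ make the errors uniformly small, so that the first assertion of Lemma 4.1 applies.
- When $\overline V_t^k\ge\mathcal B_t(\overline V_{t+1}^k)$, as required in [7], the policy of the upper approximations costs no more than the upper bound; see [10]. With problem-child selection, a small gap at the root certifies this policy.

Our bounds are worst-case bounds. The examples depend on the target accuracy or the size of the supports, and those of Section 3 also depend on the selection. Under Assumption SC, we have determined the exact exponent for the explorative selection, for norm cuts and for the ideal upper approximations. For inner approximations, and for the best deterministic local selection, we have only shown that it lies between $n2^{T-4}$ and $(n+1)2^{T-4}$.

## A. A counting lemma

**Lemma A.1.** *Let $V$ be convex and $L$-Lipschitz on a convex compact set $X\subset\mathbb R^n$ of diameter at most $D$, and let $0<r\le LD$. Suppose that the points $x_1,\dots,x_N\in X$ and the affine functions $a_1,\dots,a_N$, with slopes of norm at most $L$, satisfy*

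$$a_i(x_i)=V(x_i),\qquad a_i(x_j)\le V(x_j)-r\quad\text{for }i<j.$$

*Then $N\le C_n(LD/r)^{(n+1)/2}$.*

**Proof.** After translation and scaling, we may assume that $0\in X$, $L=D=1$ and $r\le1$. Let $b_i$ be an affine function supporting $V$ at $x_i$, with slope $s_i$ of norm at most $1$. Let $p_i$ be the slope of $a_i$, and set $h_i=\|p_i-s_i\|$. Define

$$W_0=V-r/2,\qquad W_i=\max\big(W_{i-1},\,a_i,\,(a_i+b_i)/2\big).$$

Then $V-r/2\le W_i\le V+2$ on $X$, and the hypothesis gives $W_{i-1}(x_i)=V(x_i)-r/2$.

Write $\widehat W(z)=\min_{x\in X}\{W(x)+\frac12\|x-z\|^2\}$ for the Moreau envelope. The functions $u_i=\widehat W_i-\widehat V+r/2$ take values in $[0,3]$ and are nondecreasing in $i$. We show that each step increases the integral of $\sqrt{u_i}$ by a fixed amount.

Consider the tube

$$Z_i=\big\{x_i+p+w\ \big|\ p\in[p_i,(p_i+s_i)/2],\ \|w\|^2\le r/2\big\}.$$

It lies in the ball $\mathbb B$ of radius $3$ centered at $0$. Its volume is at least $c_nr^{(n-1)/2}(h_i+\sqrt r)$.

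Fix $z=x_i+p+w\in Z_i$ and set $c=V(x_i)+\frac12\|x_i-z\|^2$. If $a$ is affine with slope $p'$ and $a(x_i)=V(x_i)$, then

$$\min_{x\in\mathbb R^n}\big\{a(x)+\tfrac12\|x-z\|^2\big\}=c-\tfrac12\|z-x_i-p'\|^2.$$

For $p'=p$, this function $a$ lies below $W_i$. For $p'=s_i$, it lies below $V$. Evaluating the envelope of $W_{i-1}$ with $x=x_i$ gives a third inequality, so that

$$\widehat W_i(z)\ge c-\tfrac r4,\qquad\widehat V(z)\ge c-\tfrac12(h_i+\sqrt r)^2,\qquad\widehat W_{i-1}(z)\le c-\tfrac r2.$$

On $Z_i$ we therefore have $u_i\ge u_{i-1}+r/4$ and $u_{i-1}\le\frac12(h_i+\sqrt r)^2$. It follows that

$$\sqrt{u_i}-\sqrt{u_{i-1}}\ \ge\ \frac{r/4}{2\sqrt{u_{i-1}+r/4}}\ \ge\ \frac r{8(h_i+\sqrt r)}\qquad\text{on }Z_i.$$

Thus $\int_{\mathbb B}\sqrt{u_i}$ increases by at least $c_nr^{(n+1)/2}/8$ at each step. It stays between $0$ and $\sqrt3\operatorname{vol}(\mathbb B)$, which proves the bound. □
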